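# Sharp Bounds for the Centering Error of Kernel Ridge Regression with Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) with an unregularized offset centers the kernel on the sample rather than on the input distribution. We study its *centering error*, the difference between the empirical mean and the population mean of the estimation error. This is also the second-order term of the plug-in estimator of the mean output. For bounded kernels and outputs, source exponent $0<r\le 1$ and capacity exponent $0<s<1$, Wang, Guo and Wu proved the $L^2$ rates $N^{-r/(2r+s)}$ for $r\ge\frac12$ and $N^{-r/(1+s)}$ for $r<\frac12$. The second rate can be improved in $L^2$. We prove that, when noise is allowed, both rates are nevertheless the exact worst-case orders of $\sqrt N$ times the expected absolute centering error under the best tuning. For $r\ge\frac12$ the lower bound applies to every estimator of the mean. For $r<\frac12$ we construct a distribution, depending on $N$, on which all regularization parameters fail simultaneously with probability at least $1/6$, while cross-fitting is polynomially more accurate. We also determine the exact noiseless rate for $r\neq\frac{1+s}2$.

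**Keywords:** Centered reproducing kernels; offset; lower bounds; control functionals; cross-fitting.

## 1 Introduction

An unregularized offset is a standard part of kernel methods for regression. Let $D=\{(x_i,y_i)\}_{i=1}^N$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, KRR with offset returns $F_{D,\lambda}=f_{D,\lambda}+b_{D,\lambda}$, where

$$
(f_{D,\lambda},b_{D,\lambda})=\arg\min_{f\in\mathcal H_K,\ b\in\mathbb R}\Big\{\frac1N\sum_{i=1}^N(f(x_i)+b-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}
$$

Wang, Guo and Wu [20] identified (1) with regression by an empirically centered kernel and compared it with a scheme centered under $\rho_X$. Their $L^2$ rate is $N^{-r/(2r+s)}$ for $r\ge\frac12$, which is minimax optimal [5]. For $r<\frac12$ it changes to $N^{-r/(1+s)}$. Better rates are known in this range without offset [13], so the change looks like a defect of the proof. We show that it is a real property of empirical centering. Later work on unpenalized components [3, 19] concerns prediction error.

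The offset forces the fit to have the correct empirical mean. Our question is how accurate its population mean is. The population mean of a kernel fit is, up to the treatment of the constant, the simplified control functional estimator that Oates, Girolami and Chopin [16] recommend on empirical grounds. With sample splitting and no noise, they obtain mean squared error $O(N^{-7/6})$ for $r=\frac12$, and Lam and Zhang [11] obtain $O(N^{-1-r})$. Neither result uses a capacity condition.

Without splitting there is an own-observation bias, which cross-fitting removes; see Newey and Robins [15]. This bias has been studied for least squares in growing dimension [12, 17, 21], and stability conditions that make it negligible are given in [6, 10]. We know of no earlier matching bounds for the unsplit kernel estimator under source and capacity conditions.

This paper makes two contributions. (i) We prove that both rates of [20], with the same regularization parameters, are exactly optimal for the normalized centering error. (ii) We determine when cross-fitting improves the worst-case rate, and when the plug-in mean is root-$N$ consistent under the tuning used for prediction.

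Section 2 states the results. Section 3 treats centered kernels and Section 4 collects preliminary lemmas. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2 The centering error of KRR with offset

Write $Pg=\int g\,\mathrm d\rho_X$, let $P_N$ denote the sample average, and let $\|\cdot\|_\rho$ be the $L^2_{\rho_X}$ norm. Put $\mu=Pf_\rho$, $\bar f_\rho=f_\rho-\mu$ and $\varepsilon_i=y_i-f_\rho(x_i)$. The **centering error** is

$$
\Delta_{D,\lambda}=(P_N-P)(F_{D,\lambda}-f_\rho).
$$

If $P_N$ were computed on an independent sample, then $\sqrt N\,\mathbb E|\Delta_{D,\lambda}|$ would be at most $\mathbb E\|F_{D,\lambda}-f_\rho\|_\rho$. The normalized centering error is thus an in-sample counterpart of the $L^2$ error.

The normal equation for the offset reads $P_NF_{D,\lambda}=P_Ny$. Hence the plug-in mean $\hat\mu_{D,\lambda}=PF_{D,\lambda}$ satisfies

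$$
\hat\mu_{D,\lambda}-\mu=P_N\varepsilon-\Delta_{D,\lambda}.\tag{2}
$$

For noiseless data, $|\Delta_{D,\lambda}|$ is the whole integration error.

We assume that $K$ is measurable, $\mathcal H_K$ is separable and $K(x,x)\le1$. Let $K_x=K(x,\cdot)$ and

$$
\phi(x)=K_x-\int_XK_u\,\mathrm d\rho_X(u),\qquad \bar K(x,u)=\langle\phi(x),\phi(u)\rangle_K .
$$

So $\bar K$ is the population centered kernel. Denote by $L_K$ and $L_{\bar K}$ the integral operators on $L^2_{\rho_X}$, and put $\mathcal N_L(\lambda)=\operatorname{Tr}L(L+\lambda)^{-1}$.

Fix $0<r\le1$, $0<s<1$ and $0\le\sigma\le1$. Let $\mathcal P=\mathcal P(r,s,\sigma)$ consist of the pairs $(K,\rho)$ with $|y|\le1$, $\operatorname{Var}(y|x)\le\sigma^2$, and

$$
\bar f_\rho=L_{\bar K}^r\bar h\ \text{ with }\ \|\bar h\|_\rho\le1,\qquad \mathcal N_{L_K}(\lambda)\le\lambda^{-s}\ \text{ for all }\lambda>0.\tag{3}
$$

For $\sigma=1$ these are the assumptions of [20], with constants normalized by rescaling $K$ and $y$. All our examples use the linear kernel $K_{\rm lin}(x,u)=\langle x,u\rangle$ on the unit ball of $\ell^2$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,s,\sigma$.

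**Theorem 2.1.** *Define $\gamma$ and $\lambda_N$ as follows.*

| Case | Range | $\gamma$ | $\lambda_N$ |
|---|---|---|---|
| (i) | $\sigma>0$ and $\frac12\le r\le1$ | $\frac r{2r+s}$ | $N^{-1/(2r+s)}$ |
| (ii) | $r<\frac12$, or $\sigma=0$ and $r<\frac{1+s}2$ | $\frac r{1+s}$ | $N^{-1/(1+s)}$ |
| (iii) | $\sigma=0$ and $r>\frac{1+s}2$ | $r-\frac s2$ | $N^{-1}$ |

*For all sufficiently large $N$ the following hold.*

*(a) $\sup_{\mathcal P}\sqrt N\,\mathbb E|\Delta_{D,\lambda_N}|\le CN^{-\gamma}$.*

*(b) For every rule $\hat\lambda>0$ that depends measurably on $D$, and may use $K$ and $\rho_X$, we have $\sup_{\mathcal P}\sqrt N\,\mathbb E|\Delta_{D,\hat\lambda}|\ge cN^{-\gamma}$.*

*(c) In cases (ii) and (iii) there is a noiseless $\rho$, depending on $N$, with $(K_{\rm lin},\rho)\in\mathcal P$ and*

$$
\mathbb P\Big\{\sqrt N\,\Delta_{D,\lambda}\ge cN^{-\gamma}\ \text{ for all }\lambda>0\Big\}\ge\frac16 .
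$$

**Remark.** For $\sigma>0$, the exponents and parameters in the table are precisely those of [20, Theorem 2.2]. Part (c) excludes even tuning by an oracle that knows $f_\rho$. One case is missing from the table, namely $\sigma=0$ and $r=\frac{1+s}2$. There our proof gives (a) with $\gamma=\frac12$ and $\lambda_N=1/N$, but the lower bounds lose a factor $\sqrt{\log N}$.

The next theorem shows what is possible by other means. Split the sample into two parts whose sizes differ by at most one. Let $F^{(i)}$ be the solution of (1) on the part that does not contain $i$. The usual cross-fitted estimator is

$$
\check\mu_{D,\lambda}=\frac1N\sum_{i=1}^N\big(y_i-F^{(i)}(x_i)+PF^{(i)}\big).
$$

**Theorem 2.2.** *Let $\eta=1/\max\{1,2r+s\}$ if $\sigma>0$, and $\eta=1$ if $\sigma=0$. For all sufficiently large $N$ the following hold.*

*(a) With $\lambda=N^{-\eta}$, we have $\sup_{\mathcal P}\mathbb E\|F_{D,\lambda}-f_\rho\|_\rho\le CN^{-r\eta}$.*

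*(b) With $\lambda=3N^{-\eta}$, we have $\sup_{\mathcal P}\sqrt N\,\mathbb E|\check\mu_{D,\lambda}-\mu-P_N\varepsilon|\le CN^{-r\eta}$.*

*(c) If $2r+s\ge1$, every estimator $\tilde\mu$ based on $D$, $K$ and $\rho_X$ satisfies $\sup_{\mathcal P}\sqrt N\,\mathbb E|\tilde\mu-\mu-P_N\varepsilon|\ge cN^{-r\eta}$.*

We have $r\eta=\gamma$ in case (i), and $r\eta>\gamma$ in cases (ii) and (iii). With noise, therefore, cross-fitting improves the worst-case remainder exactly when $r<\frac12$. For a noiseless target with $r=\frac12$, the best worst-case integration error of KRR with offset has order $N^{-1+s/(2+2s)}$, while cross-fitting attains the optimal order $N^{-1}$.

Part (a) improves the $L^2$ rate of [20] for $r<\frac12$, but it requires a smaller $\lambda$. The last theorem gives the price of that choice.

**Theorem 2.3.** *Let $r<\frac12$. For all sufficiently large $N$, uniformly in $N^{-1}\le\lambda\le N^{-1/(1+s)}$,*

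$$
\sup_{\mathcal P}\mathbb E|\Delta_{D,\lambda}|\asymp N^{-1}\lambda^{r-\frac{1+s}2}.
$$

*Consequently, for $0<r\le1$ and $\lambda=N^{-1/\max\{1,2r+s\}}$,*

$$
\sup_{\mathcal P}\mathbb E|\hat\mu_{D,\lambda}-\mu|=O(N^{-1/2})\quad\Longleftrightarrow\quad r\ge\min\Big\{\frac14,\frac s2\Big\}.
$$

**Remark.** The analysis in [20] compares $\hat f_{D,\lambda}=F_{D,\lambda}-P_Ny$ with a function $\bar f_{D,\lambda}\in\mathcal H_{\bar K}$. For $r\ge\frac12$ their expected distance is shown to be $O(N^{-1/2})$. Since $P\bar f_{D,\lambda}=0$,

$$
\|\hat f_{D,\lambda}-\bar f_{D,\lambda}\|_\rho\ge|P\hat f_{D,\lambda}|=|\Delta_{D,\lambda}+P_N\bar f_\rho|,
$$

and the right-hand side is the term $|J_2|$ of that paper. With $\lambda=N^{-1/\max\{1,2r+s\}}$, Theorem 2.3 shows that this $O(N^{-1/2})$ comparison cannot be extended to $r<\min\{\frac14,\frac s2\}$.

## 3 Centered kernels

Inner products in $\mathcal H_K$ are written without subscript from now on. Put $\phi_i=\phi(x_i)$ and $\Sigma=P(\phi\otimes\phi)$. Then $P\phi=0$ and $\|\phi(x)\|\le2$. The operators $\Sigma$ and $L_{\bar K}$ have the same nonzero eigenvalues. By [20, Theorem 3.1], $\mathcal N_{L_{\bar K}}\le\mathcal N_{L_K}$, so $\mathcal N_\Sigma(\lambda)\le\lambda^{-s}$ on $\mathcal P$.

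For a nonempty $I\subset\{1,\dots,N\}$, let $\hat\phi_I$ be the average of $\phi_i$ over $I$, and let $T_I=\sum_{i\in I}(\phi_i-\hat\phi_I)^{\otimes2}$. We omit the subscript for the full sample. Set

$$
n=N\lambda,\qquad R=N(T+n)^{-1}.
$$

The solution of (1) is

$$
F_{D,\lambda}(x)=P_Ny+\langle\hat w,\phi(x)-\hat\phi\rangle,\qquad \hat w=\frac1NR\sum_{i=1}^Ny_i(\phi_i-\hat\phi).\tag{4}
$$

The first estimate below adapts an exchangeability argument of Mourtada and Rosasco [14] to empirical centering.

**Lemma 3.1.** *Let $N\ge2$, $n\ge1$ and $l=|I|$, and let $x\sim\rho_X$ be independent of the sample. Then*

$$
\mathbb E\big\langle\phi(x)-\hat\phi_I,(T_I+n)^{-1}(\phi(x)-\hat\phi_I)\big\rangle\le\frac{10\,\mathcal N_\Sigma(\lambda)}l,\qquad
\mathbb E\langle\hat\phi,R\hat\phi\rangle\le\frac{50\,\mathcal N_\Sigma(\lambda)}N .
$$

*Proof.* Adding $x$ to the points indexed by $I$ changes $\hat\phi_I$ and $T_I$ to $\hat\phi_+$ and $T_+=T_I+v\otimes v$, where

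$$
v=\sqrt{\tfrac l{l+1}}\,(\phi(x)-\hat\phi_I)=\sqrt{\tfrac{l+1}l}\,(\phi(x)-\hat\phi_+).
$$

Since $\|v\|\le2$ and $n\ge1$, the Sherman–Morrison formula gives $\langle v,(T_I+n)^{-1}v\rangle\le5\langle v,(T_++n)^{-1}v\rangle$. By exchangeability, concavity of $A\mapsto\operatorname{Tr}A(A+n)^{-1}$, and $\mathbb ET_+=l\Sigma$,

$$
\mathbb E\langle v,(T_++n)^{-1}v\rangle=\frac1l\,\mathbb E\operatorname{Tr}T_+(T_++n)^{-1}\le\frac{\mathcal N_\Sigma(n/l)}l\le\frac{\mathcal N_\Sigma(\lambda)}l .
$$

The first bound follows from $(l+1)/l\le2$. Since $P\phi=0$, it implies $\mathbb E\operatorname{Tr}\Sigma(T_I+n)^{-1}\le10\,\mathcal N_\Sigma(\lambda)/l$.

Now split the indices into $I$ and $J$ with $\frac12\le|I|/|J|\le2$, and let $\Phi_I,\Phi_J$ be the corresponding sums of the $\phi_i$. The update formula above shows that $T\succeq T_I$ and $T\succeq T_J$. Hence

$$
\langle\hat\phi,R\hat\phi\rangle\le\frac2N\Big(\langle\Phi_I,(T_J+n)^{-1}\Phi_I\rangle+\langle\Phi_J,(T_I+n)^{-1}\Phi_J\rangle\Big).
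$$

In each term the vector is independent of the operator. The expectation is thus at most $\frac{20}N\big(\frac{|I|}{|J|}+\frac{|J|}{|I|}\big)\mathcal N_\Sigma(\lambda)\le\frac{50}N\mathcal N_\Sigma(\lambda)$. □

To verify (3) in our examples we use three facts about matrices. Let $A,A'$ be positive semidefinite and $0<p\le1$.

- If $A\preceq A'$, then $A^p\preceq A'^p$ (Löwner–Heinz [2]).
- If $Q$ is an orthogonal projection, then $QA^pQ\preceq(QAQ)^p$ (Hansen [8]).
- If $MM^*\preceq C^2M'M'^*$, then $M=M'V$ for some $V$ with $\|V\|\le C$ (Douglas [7]).

**Lemma 3.2.** *Suppose that $\rho_X$ has finite support and gives mass at least $\frac12$ to a point $x_\circ$ with $K_{x_\circ}=0$. If $f=L_K^rh$ with $0<r\le1$, then $f-Pf=L_{\bar K}^r\bar h$ with $\|\bar h\|_\rho\le\sqrt2\|h\|_\rho$.*

*Proof.* Let $Qg=g-Pg$, so that $L_{\bar K}=QL_KQ$. Every $g$ in the range of $L_K$ vanishes at $x_\circ$. Therefore $(Pg)^2\le\frac12\|g\|_\rho^2$, and $\|g\|_\rho^2\le2\|Qg\|_\rho^2$. Applied to $g=L_KQv$, this gives $QL_K^2Q\preceq2L_{\bar K}^2$. Hence

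$$
QL_K^{2r}Q\preceq(QL_K^2Q)^r\preceq2L_{\bar K}^{2r}.
$$

Douglas' lemma applied to $QL_K^r$ and $L_{\bar K}^r$ completes the proof. □

## 4 Preliminary lemmas

We write $z_+=\max\{z,0\}$.

**Lemma 4.1.** *Let $N_1,\dots,N_k$ be the counts of $k$ distinct atoms in a sample of size $N$. Suppose that each atom has mass $m/N\le\frac12$, where $m\ge1$. Put $V=\frac1{km}\sum_j(m-N_j)_+^2$. Then*

$$
\mathbb E(m-N_j)_+\ge\sqrt{m/40},\qquad \mathbb P\{V<1/80\}\le32000/k .
$$

*Proof.* The variable $\xi=m-N_j$ has mean zero and variance $v\in[m/2,m]$, and $\mathbb E\xi^4\le3v^2+v\le5v^2$. Hölder's inequality gives

$$
2\,\mathbb E\xi_+=\mathbb E|\xi|\ge v^{3/2}(\mathbb E\xi^4)^{-1/2}\ge\sqrt{m/10}.
$$

This proves the first claim and shows that $\mathbb EV\ge1/40$. Nonincreasing functions of distinct coordinates of a multinomial vector have nonpositive covariance [9]. So $\operatorname{Var}V\le5/k$, and Chebyshev's inequality gives the second claim. □

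The next lemma is Khintchine's inequality [18], applied conditionally on the absolute values and followed by the Cauchy–Schwarz inequality.

**Lemma 4.2.** *Independent symmetric integrable variables $\xi_1,\dots,\xi_k$ satisfy $\mathbb E|\sum_j\xi_j|\ge(2k)^{-1/2}\sum_j\mathbb E|\xi_j|$.*

## 5 Upper bounds

**Proposition 5.1.** *Let $(K,\rho)\in\mathcal P$, $N\ge2$ and $\lambda\ge1/N$. Then*

$$
\sqrt N\,\mathbb E|\Delta_{D,\lambda}|\le\lambda^r+8\sqrt{\frac{\lambda^{-s}}N}\,\big(\sigma+4\lambda^{r-\frac12}\big),\tag{5}
$$

$$
\mathbb E\|F_{D,\lambda}-f_\rho\|_\rho^2\lesssim\lambda^{2r}+\frac{\sigma^2(1+\lambda^{-s})}N .\tag{6}
$$

*Proof.* By linearity, $F_{D,\lambda}=F^0+F^\varepsilon$, where $F^0$ and $F^\varepsilon$ are the fits to the outputs $f_\rho(x_i)$ and $\varepsilon_i$. Put

$$
w_\lambda=(\Sigma+\lambda)^{-1}P(\bar f_\rho\phi),\qquad e=\bar f_\rho-\langle w_\lambda,\phi\rangle=\lambda(L_{\bar K}+\lambda)^{-1}\bar f_\rho .
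$$

Then $Pe=0$, $P(e\phi)=\lambda w_\lambda$ and $\|e\|_\rho\le\lambda^r$. Substituting $f_\rho=\mu+\langle w_\lambda,\phi\rangle+e$ in (4) gives

$$
F^0-f_\rho=\langle R\zeta,\phi-\hat\phi\rangle-(e-P_Ne),\qquad \zeta=(P_N-P)(e\phi)-(P_Ne)\hat\phi .\tag{7}
$$

Since $\|\phi\|\le2$, we have $\mathbb E\|\zeta\|^2\le16\lambda^{2r}/N$.

By (4) and (7),

$$
\Delta_{D,\lambda}=-P_Ne+\langle R\zeta,\hat\phi\rangle+\frac1N\sum_i\varepsilon_i\langle\phi_i-\hat\phi,R\hat\phi\rangle .
$$

The first term has expected absolute value at most $\lambda^r/\sqrt N$. The second is at most $\lambda^{-1/2}\|\zeta\|\langle\hat\phi,R\hat\phi\rangle^{1/2}$ in absolute value. Given the inputs, the third has second moment at most $\sigma^2\langle\hat\phi,R\hat\phi\rangle/N$. The Cauchy–Schwarz inequality and Lemma 3.1 yield (5).

For (6) we use a leave-one-out argument, as in [14, 22]. Let

$$
\ell(x)=\frac1N+\big\langle\phi(x)-\hat\phi,(T+n)^{-1}(\phi(x)-\hat\phi)\big\rangle\le5 .
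$$

By (4), the conditional second moment of $F^\varepsilon(x)$ is at most $\sigma^2\ell(x)$. Lemma 3.1 gives $\mathbb E\|F^\varepsilon\|_\rho^2\le\sigma^2(1+10\lambda^{-s})/N$.

Let $F^+$ be the noiseless fit on $x_1,\dots,x_{N+1}$ with parameter $\lambda'=n/(N+1)\le\lambda$. The leave-one-out identity for penalized least squares is

$$
(F^0-f_\rho)(x_{N+1})=(1+\ell(x_{N+1}))(F^+-f_\rho)(x_{N+1}).
$$

By exchangeability, $\mathbb E\|F^0-f_\rho\|_\rho^2\le36\,\mathbb EP_{N+1}(F^+-f_\rho)^2$. Now apply (7) with $N+1$ and $\lambda'$ in place of $N$ and $\lambda$. It gives

$$
\mathbb EP_{N+1}(F^+-f_\rho)^2\le\frac2{\lambda'}\mathbb E\|\zeta\|^2+2\|e\|_\rho^2\le\Big(\frac{32}n+2\Big)\lambda^{2r}.
$$

This proves (6). □

*Proof of Theorem 2.1(a) and Theorem 2.2(a), (b).* The first two statements follow by substituting the given parameters in (5) and (6). For the third, write

$$
\check\mu_{D,\lambda}-\mu-P_N\varepsilon=\frac1N\sum_i\Big((f_\rho-F^{(i)})(x_i)-P(f_\rho-F^{(i)})\Big).
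$$

Given one part of the sample, the summands indexed by the other part are independent and centered. So the expected absolute value is at most $2N^{-1/2}\max_i\mathbb E\|F^{(i)}-f_\rho\|_\rho$. Each part has at least $N/3$ points, and (6) applies to it with $\lambda=3N^{-\eta}$. □

## 6 Lower bounds

### 6.1 The construction

An atom contributes to the centering error through a term linear in the fluctuation of its count and a nonnegative quadratic term. The quadratic term matters when the mass of the atom is close to $\lambda$. We therefore place atoms at every dyadic mass between $1/N$ and a level $t$, with the same total weight at each level.

Fix $t\in[N^{-1},N^{-1/(1+s)}]$. All asymptotic statements below are for $N\to\infty$, uniformly in $t$. Let $G$ be the integer with $Nt\le2^G<2Nt$. Let $\omega\ge2$ be an absolute constant, to be chosen in Lemma 6.4. For $0\le\nu\le G$, put

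$$
m_\nu=2^{G-\nu},\quad p_\nu=\frac{m_\nu}N,\quad k_\nu=\lceil\omega t^{-s}2^{s\nu}\rceil,\quad
B=\Big(\sum_\nu p_\nu^{1+s-2r}\Big)^{-1/2},\quad A_\nu=\frac B{k_\nu}.
$$

These definitions give

$$
p_\nu^{-s}\le k_\nu\le4\omega p_\nu^{-s},\quad \sum_\nu k_\nu p_\nu\lesssim t^{1-s},\quad\sum_\nu\frac1{k_\nu}\lesssim t^s,\quad \frac{Nt^{1+s}}{2\omega}\le\frac{m_0}{k_0}\le\frac2\omega .\tag{8}
$$

Summing the geometric series, we get

$$
B\asymp\begin{cases}t^{r-\frac{1+s}2},&r<\frac{1+s}2,\\ (G+1)^{-1/2},&r=\frac{1+s}2,\\ N^{\frac{1+s}2-r},&r>\frac{1+s}2.\end{cases}\tag{9}
$$

Moreover, $B\le t^{r-(1+s)/2}$ in the first two cases and $B\le1$ in the third.

**Proposition 6.1.** *For all sufficiently large $N$ there is a noiseless $\rho$ with $(K_{\rm lin},\rho)\in\mathcal P(r,s,0)$, and an event of probability at least $1/6$, on which $\Delta_{D,\lambda}\ge cB/N$ for all $0<\lambda\le t$. If $t=N^{-1/(1+s)}$, the inequality holds on this event for all $\lambda>0$.*

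We first work in $\ell^2$ and rescale at the end. Take disjoint index sets $J_\nu$ of size $k_\nu$, and orthonormal vectors $\mathbf e_*$ and $\mathbf e_j$, $j\in\bigcup_\nu J_\nu$. For $j\in J_\nu$, the symbols $m_j,p_j,A_j$ stand for $m_\nu,p_\nu,A_\nu$.

**Case A** ($r<\frac12$). Put $q=t^{2r}$ and $\tau=t^{1-2r}$. Give mass $q$ to $z_*=\sqrt\tau\,\mathbf e_*$, and mass $p_j$ to $z_j=\mathbf e_j-A_j\sqrt\tau\,\mathbf e_*$. Let $y=1$ at $z_*$ and $y=0$ elsewhere.

**Case B** ($r\ge\frac12$). Give mass $p_j$ to $z_j=\mathbf e_j$. Let $y=A_j$ at $z_j$ and $y=0$ elsewhere.

In both cases the remaining mass, which tends to one, is placed at the origin. The point $z_*$ in Case A keeps the outputs bounded even when the $A_j$ are large.

**Lemma 6.2.** *For large $N$ this distribution satisfies $\|x\|^2\le2$, $|y|\le1$, $\mathcal N_{L_K}(\lambda)\le C\lambda^{-s}$ for all $\lambda>0$, and $\bar f_\rho=L_{\bar K}^r\bar h$ with $\|\bar h\|_\rho\le5$.*

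*Proof.* We have $A_j\le Bt^s$. Thus $\tau A_j^2\le t^s$ in Case A and $A_j\le1$ in Case B, which gives the first two claims.

Let $1_j$ and $1_*$ be the indicators of $z_j$ and $z_*$. Put $f_0=\sum_jA_j1_j$ and $L_0=\sum_j1_j\otimes1_j$, so that $L_01_j=p_j1_j$. By (8), $f_0=L_0^rh_0$ with

$$
\|h_0\|_\rho^2=\sum_jp_j^{1-2r}A_j^2=B^2\sum_\nu\frac{p_\nu^{1-2r}}{k_\nu}\le1 .
$$

In Case B, $L_K=L_0$ and $f_\rho=f_0$.

In Case A, put $\psi=1_*-f_0$ and $L_1=\tau\,\psi\otimes\psi$. Then $L_K=L_0+L_1$ and $f_\rho=f_0+\psi$. We have

$$
q\le\|\psi\|_\rho^2\le q+p_0^{2r}\|h_0\|_\rho^2\le3q,
$$

and the nonzero eigenvalue of $L_1$ is at least $\tau q=t$. Hence $\psi=L_1^rh_1$ with $\|h_1\|_\rho^2\le3$. Since $2r<1$, the Löwner–Heinz inequality gives $L_i^{2r}\preceq L_K^{2r}$ for $i=0,1$. By Douglas' lemma, $f_\rho=L_K^rh$ with $\|h\|_\rho\le1+\sqrt3$.

In both cases Lemma 3.2 now gives the source condition. Finally, $L_K-L_0$ has rank at most one. So for $\lambda\le1$,

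$$
\mathcal N_{L_K}(\lambda)\le1+4\omega\sum_\nu p_\nu^{-s}\min\{1,p_\nu/\lambda\}\lesssim\lambda^{-s}.
$$

For $\lambda>1$ use $\mathcal N_{L_K}(\lambda)\le2/\lambda$. □

### 6.2 An exact formula for the centering error

Let $N_j$, $N_*$ and $N_\circ$ be the counts of $z_j$, $z_*$ and the origin. Put $m_*=Nq$ in Case A, and $m_*=N_*=0$ in Case B. With $n=N\lambda$, define

$$
u_j=\frac n{N_j+n},\qquad S=\sum_jA_j(m_j-N_j)u_j,\qquad U=\sum_j(m_j-N_j)(1-u_j).
$$

Let $\Xi=(G+1)B+t^{2r-1}$ in Case A, and $\Xi=(G+1)B$ in Case B. Since $G\lesssim\log N$ and $t\le N^{-1/2}$, (9) implies

$$
t^{1-s}\,\Xi=o(B),\qquad\text{and}\qquad t\,\Xi\lesssim1\ \text{ in Case A}.\tag{10}
$$

**Lemma 6.3.** *Suppose that $N_\circ\ge N/2$ and $N_*\ge m_*/2$. For every $\lambda>0$ there are $\theta\in(0,1]$ and $b\ge0$ with $1/\theta\lesssim1+\lambda/t$ and $b\lesssim\lambda\,\Xi$ such that*

$$
N\Delta_{D,\lambda}=\theta S+(1-\theta)(m_*-N_*)+bU.\tag{11}
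$$

*Proof.* Write $F_{D,\lambda}(z)=b+\langle w,z\rangle$ and $w_j=\langle w,\mathbf e_j\rangle$. Put $\theta=\sqrt\tau\langle w,\mathbf e_*\rangle$ in Case A, and $\theta=1$ in Case B. The error $F_{D,\lambda}-f_\rho$ equals $b$ at the origin, $b+\theta-1$ at $z_*$, and $b-\theta A_j+w_j$ at $z_j$.

The coordinate $w_j$ minimizes $N_j(b-\theta A_j+w_j)^2+nw_j^2$. So the error at $z_j$ is $(b-\theta A_j)u_j$, and the minimum value is $N_ju_j(b-\theta A_j)^2$. Subtracting the constant $b$ from the error and applying $N(P_N-P)$ gives (11).

Put $\Omega_i=\sum_jN_ju_jA_j^i$ for $i=0,1,2$, and $\alpha=N_\circ+\Omega_0$. Since $N_ju_j\le n$, we have $\Omega_1\le n(G+1)B$. In Case B, $b=\Omega_1/\alpha$, and the proof is finished.

In Case A, put $\beta=\Omega_2+n/\tau$. By (8), $\sum_jA_j^2\lesssim B^2t^s\le t^{2r-1}$, so $\beta\lesssim nt^{2r-1}$. The pair $(b,\theta)$ minimizes

$$
\alpha b^2-2\Omega_1b\theta+\beta\theta^2+N_*(1-b-\theta)^2 .
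$$

Therefore

$$
b=\frac{N_*(\beta+\Omega_1)}\delta,\qquad\theta=\frac{N_*(\alpha+\Omega_1)}\delta,\qquad\delta=N_*(\alpha+\beta+2\Omega_1)+\alpha\beta-\Omega_1^2 .
$$

As $\Omega_1^2\le\Omega_0\Omega_2\le\alpha\beta$, we obtain $0<\theta\le1$ and

$$
0\le b\le\frac{\beta+\Omega_1}{N_\circ}\lesssim\lambda\,\Xi,\qquad
\frac1\theta\le1+\frac{\beta+\Omega_1}{N_\circ}+\frac\beta{N_*}\lesssim1+\frac\lambda t .
$$

The last step uses (10). □

### 6.3 One event for all regularization parameters

**Lemma 6.4.** *For large $N$, with probability at least $1/6$, the hypotheses of Lemma 6.3 hold, $m_*-N_*\ge\frac1{10}\sqrt{m_*}$, and for all $\lambda>0$,*

$$
S\ge B\Big(\frac1{10}\sqrt{\frac{m_0}{k_0}}+\frac1{720}\min\Big\{1,\frac{m_0}n\Big\}\Big),\qquad |U|\lesssim\frac{t^{1-s}}\lambda .\tag{12}
$$

*Proof.* Define

$$
Z_\nu=\frac1{k_\nu}\sum_{j\in J_\nu}(m_\nu-N_j),\qquad V_\nu=\frac1{k_\nu m_\nu}\sum_{j\in J_\nu}(m_\nu-N_j)_+^2,
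$$

$$
\Gamma=\sum_\nu k_\nu m_\nu|Z_\nu|+\sum_j(m_j-N_j)^2 .
$$

None of these depends on $\lambda$. We intersect four events.

1. $N_\circ\ge N/2$, $N_*\ge m_*/2$, and $V_\nu\ge1/80$ for all $\nu$. In Case A, $m_*\ge t^{2r-1}\to\infty$. By Chebyshev's inequality, Lemma 4.1 and (8), this event has probability $1-o(1)$.

2. $\sum_\nu|Z_\nu|\le1/720$. We have $\mathbb E|Z_\nu|\le\sqrt{m_\nu/k_\nu}\le2^{-\nu/2}\sqrt{2/\omega}$. Choose $\omega$ so large that Markov's inequality gives this event probability at least $0.99$.

3. $\Gamma\le CNt^{1-s}$. Since $\mathbb E\Gamma\le2\sum_\nu k_\nu m_\nu\lesssim Nt^{1-s}$, this has probability at least $0.99$ for a suitable $C$.

4. $\sum_\nu Z_\nu\ge\frac1{10}\sqrt{m_0/k_0}$ and $m_*-N_*\ge\frac1{10}\sqrt{m_*}$.

To estimate the probability of the fourth event, let $\chi=\sum_\nu k_\nu^{-1}\sum_{j\in J_\nu}1_j$. Then $\sum_\nu Z_\nu=-N(P_N-P)\chi$. The support of $\chi$ has mass $o(1)$, so the variance of this sum is $(1-o(1))\sum_\nu m_\nu/k_\nu\ge(1-o(1))m_0/k_0$. Its summands are bounded by $1/k_0=o(\sqrt{m_0/k_0})$.

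In Case A, $m_*-N_*$ has variance $(1-o(1))m_*\to\infty$. Its correlation with $\sum_\nu Z_\nu$ tends to zero, because $\chi$ and $1_*$ have disjoint supports of mass $o(1)$. By the Lindeberg central limit theorem, the two standardized sums converge jointly to independent standard normal variables. The fourth event thus has probability greater than $0.21$ for large $N$. In Case B its second condition is void. So the intersection of the four events has probability at least $1/6$.

We now work on this intersection. For $j\in J_\nu$,

$$
(m_\nu-N_j)u_j=\frac{n(m_\nu-N_j)}{m_\nu+n}+\frac{n(m_\nu-N_j)^2}{(m_\nu+n)(N_j+n)} .\tag{13}
$$

Let $Q_\nu\ge0$ be the average of the last term over $J_\nu$. Then

$$
\frac SB=\sum_\nu Z_\nu-\sum_\nu\frac{m_\nu}{m_\nu+n}Z_\nu+\sum_\nu Q_\nu .
$$

The middle sum is at most $\frac1{720}\min\{1,m_0/n\}$ in absolute value. Keeping only the indices with $N_j<m_\nu$, and recalling that $m_G=1$, we find

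$$
Q_\nu\ge\frac{nm_\nu}{(m_\nu+n)^2}V_\nu,\qquad Q_G\ge\frac{V_G}{1+n}.
$$

If $n\le1$, then $Q_G\ge1/160$. If $1\le n\le m_0$, some $\nu$ has $m_\nu\le n\le2m_\nu$, and then $Q_\nu\ge1/360$. If $n\ge m_0$, then $Q_0\ge m_0/(320n)$. In all cases $\sum_\nu Q_\nu\ge\frac1{360}\min\{1,m_0/n\}$, which proves the bound for $S$.

Subtracting (13) from $m_\nu-N_j$ and summing gives

$$
U=\sum_\nu\frac{k_\nu m_\nu Z_\nu}{m_\nu+n}-\sum_\nu k_\nu Q_\nu .
$$

Hence $|U|\le\Gamma/n\lesssim t^{1-s}/\lambda$. □

*Proof of Proposition 6.1.* Multiply the inputs by $\sqrt a$ and the outputs by $a^r/5$, where $a=a(r,s)\le\frac12$ is small. By Lemma 6.2 the new distribution belongs to $\mathcal P(r,s,0)$. Its centering error at $\lambda$ is $a^r/5$ times the original one at $\lambda/a$. It therefore suffices to treat the original distribution, with $\lambda\le t/a$ in the first assertion.

On the event of Lemma 6.4, Lemma 6.3 and (10) give

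$$
\sup_{\lambda>0}|bU|\lesssim t^{1-s}\,\Xi=o(B).
$$

If $\lambda\le t/a$, then $m_0/n\ge a$, so $S\gtrsim B$ and $\theta\gtrsim1$. Since $m_*-N_*\ge0$, (11) yields $N\Delta_{D,\lambda}\gtrsim B$.

Now let $t=N^{-1/(1+s)}$. By (8), $m_0/k_0\ge1/(2\omega)$, so $S\gtrsim B$ for every $\lambda>0$. In Case A we also have $m_*-N_*\gtrsim\sqrt{Nq}=t^{r-(1+s)/2}\ge B$, while $\theta=1$ in Case B. The first two terms of (11) form a convex combination, so their sum is at least $cB$ for every $\lambda$. The term $bU$ is negligible. □

### 6.4 Arbitrary estimators and completion of the proofs

The next proof uses the classical random-sign method for integration lower bounds [1]; see also [4].

*Proof of Theorem 2.2(c).* Let $m=\lceil N^{1-\eta}\rceil$, $p=m/N$ and $k=\lfloor p^{-s}\rfloor$. Give mass $p$ to each of $k$ orthonormal vectors $\mathbf e_j$, and the remaining mass to the origin. Then $\mathcal N_{L_K}(\lambda)=kp/(p+\lambda)\le\lambda^{-s}$.

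Draw independent uniform signs $\iota_j$, and set

$$
f_\rho(0)=0,\qquad f_\rho(\mathbf e_j)=d\,\iota_j,\qquad d=c_0\,p^{r-\frac{1-s}2}\le c_0 .
$$

Here $c_0=\sigma/4$ if $\sigma>0$, and $c_0=1/2$ if $\sigma=0$. Since $kp^{1-2r}d^2\le c_0^2$, Lemma 3.2 gives the source condition for large $N$.

If $\sigma=0$, let $y=f_\rho(x)$. If $\sigma>0$, let $y=0$ at the origin, and let $y\in\{-\sigma,\sigma\}$ have mean $d\iota_j$ at $\mathbf e_j$. In the latter case $md^2=c_0^2Np^{2r+s}\le\sigma^2/2$.

We have $\mu+P_N\varepsilon=P_Ny-\Theta$, where

$$
\Theta=(P_N-P)f_\rho=\frac dN\sum_j(N_j-m)\iota_j .
$$

It is therefore enough to bound from below the Bayes risk of estimating $\Theta$. Given $D$, the signs are independent. Let $\iota'$ be a conditionally independent copy of them, and define $\Theta'$ accordingly. For any estimator $\tilde\Theta$, the triangle inequality and Lemma 4.2 give

$$
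2\,\mathbb E|\tilde\Theta-\Theta|\ge\mathbb E|\Theta-\Theta'|\ge\frac d{N\sqrt{2k}}\sum_j\mathbb E\big[(m-N_j)_+|\iota_j-\iota_j'|\big].
$$

Condition on the inputs and suppose that $N_j<m$. If $\sigma=0$, then $N_j=0$ and $\mathbb P\{\iota_j'\ne\iota_j\}=\frac12$. If $\sigma>0$, regard $\iota_j'$ as a randomized test for $\iota_j$. Its error probability is at least one quarter of the squared Hellinger affinity, that is, at least $\frac14(1-d^2/\sigma^2)^{N_j}\ge\frac18$. By Lemma 4.1,

$$
\mathbb E|\tilde\Theta-\Theta|\gtrsim\frac{d\sqrt{km}}N\asymp\frac{p^r}{\sqrt N}\asymp N^{-\frac12-r\eta}.
$$

The supremum over the signs is at least this average. □

*Proof of Theorem 2.1(b), (c).* Take $t=N^{-1/(1+s)}$ in Proposition 6.1. In cases (ii) and (iii), (9) gives $B/\sqrt N\asymp N^{-\gamma}$. Since $\mathcal P(r,s,0)\subset\mathcal P(r,s,\sigma)$, this proves (c), and hence (b). In case (i), apply Theorem 2.2(c) to $\tilde\mu=\hat\mu_{D,\hat\lambda}$ and use (2). □

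*Proof of Theorem 2.3.* In the stated range, the term containing $\lambda^{r-1/2}$ dominates (5). The matching lower bound is Proposition 6.1 with $t=\lambda$.

Now take $\lambda=N^{-1/\max\{1,2r+s\}}$. For $r<\frac12$ we obtain

$$
\sup_{\mathcal P}\sqrt N\,\mathbb E|\Delta_{D,\lambda}|\asymp\begin{cases}N^{\frac{1-4r}{2(2r+s)}},&2r+s\ge1,\\ N^{\frac s2-r},&2r+s<1.\end{cases}
$$

This is bounded exactly when $r\ge\min\{\frac14,\frac s2\}$. For $r\ge\frac12$ it tends to zero by (5). The conclusion follows from (2) and $\mathbb E|P_N\varepsilon|\le N^{-1/2}$. □

## 7 Conclusions and discussions

The change of exponent at $r=\frac12$ in [20] describes exactly the worst-case cost of centering on the sample. For $r<\frac12$, a smaller regularization parameter improves the $L^2$ bound, but it increases the worst-case centering error. No tuning reduces that error below the order $N^{-1/2-r/(1+s)}$, whereas cross-fitting does.

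These are worst-case statements. Our examples use one fixed kernel, but their distributions depend on $N$ and have very uneven leverage. Particular kernels with regular input densities may admit faster rates, and it would be natural to determine them under an $L^\infty$ embedding condition. We have not shown that the cross-fitting rate is optimal when $2r+s<1$. The factor $\sqrt{\log N}$ at $\sigma=0$, $r=\frac{1+s}2$ also remains open.
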